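# Reward-Free Exploration and State Discovery with Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with no reward signal should still be able to explore its environment and work out which part of its observations it controls. When the observations contain arbitrary time-correlated noise, polynomial guarantees for these tasks have required nearly deterministic latent dynamics or factored observations. We remove both requirements for an agent that can reset to states it has already seen.

1. In any MDP with low coverability, a small set of policies that covers every policy can be learned from polynomially many samples. The only representation condition is realizability of one skill-conditioned value function and its decoder.
2. Consequently, reward-free reinforcement learning has polynomial sample complexity in every Exogenous Block MDP, with arbitrary stochastic latent dynamics and arbitrary exogenous noise.
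3. Under the reachability and separation conditions used for ordinary Block MDPs, the endogenous state and its dynamics can be recovered up to relabeling.

Both of our algorithms use resets to discard hypotheses that are locally inconsistent, and then select the survivor that claims the most control over the environment. They are sample-efficient but not computationally efficient.

## 1 Introduction

Much of reinforcement learning (RL) takes place before a task is specified. In *reward-free exploration* (Jin et al., 2020), the agent looks for policies that reach everything reachable, so that later tasks can be solved from their data. In *state discovery* (Du et al., 2019), it looks for the small state underlying its high-dimensional observations. Both problems are well understood for Block MDPs, where the observation noise is drawn afresh at each step (Du et al., 2019; Misra et al., 2020; Mhammedi et al., 2023).

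Real observations also contain processes, such as traffic or weather, that persist over time and ignore the agent. The *Exogenous Block MDP* (ExBMDP) of Efroni et al. (2022a) models this situation. A line of work on ExBMDPs aims to explore and to recover the *endogenous* state without rewards (Efroni et al., 2022a; Lamb et al., 2023; Levine et al., 2024, 2025). Its guarantees require deterministic or nearly deterministic latent dynamics. Stochastic dynamics have been handled when the endogenous state is a subset of the observed coordinates (Efroni et al., 2022b). To our knowledge, the general case has no polynomial guarantee, with or without a simulator.

> *Can an agent explore and identify the state it controls, without rewards, when that state evolves stochastically amid arbitrary exogenous noise?*

Our starting point is an idea of Mhammedi, Foster and Rakhlin (2024). By resetting to one state many times, a learner can measure the Bellman residual there for all candidate value functions at once. Their algorithm SimGolf combines this test with optimism. It maximizes a given reward under coverability and $Q^\star$-realizability, and so handles ExBMDPs whose reward depends only on the endogenous state.

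That result does not extend to the reward-free problem by the usual reduction. One would guess a decoder $\phi$ and reward visits to each set $\{x:\phi(x)=s\}$. If $\phi$ is wrong, this reward depends on the noise, and its value function need not be realizable. If decoders are instead learned layer by layer, each decoding error correlates the agent's behavior with the noise. This corrupts the data for the next layer, and the errors can compound.

### 1.1 Contributions

We answer the question affirmatively under local simulator access.

**Reward-free exploration.** Consider a game in which the agent receives one of $K$ messages and acts so that an observer can guess the message from the final state. We show that every near-optimal strategy for this game is a policy cover. Our algorithm SkillGolf solves the game by applying the residual test of SimGolf to the agent and the observer jointly. Only one optimal strategy has to be realizable. In an ExBMDP some optimal strategy ignores the noise, so a decoder class suffices.

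**State discovery.** Freeze the noise at a value where a candidate decoder is correct at the current layer. If the candidate passes a residual test, its next-layer dynamics are a noisy copy of the true ones. Our algorithm MaxInfo keeps the most informative candidates, which forces this copy to be nearly faithful. Decoding errors then add across layers instead of multiplying.

The works cited above on ExBMDP state discovery do not use resets. We do not claim polynomial bounds in their weaker access models.

**Paper organization.** Section 2 gives the setting. Section 3 treats exploration, Section 4 treats state discovery, and Section 5 lists open problems. Proofs are in the appendix.

## 2 Setup: Reward-Free Learning with Local Simulator Access

An MDP has disjoint countable layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_H$, an action set $\mathcal A$ of size $A$, and transitions $P(\cdot\mid x,a)$ from each layer to the next. A random initial state can be placed in layer 1. Policies are Markov and may randomize. We write $d_h^\pi(x)=\mathbb P^\pi[x_h=x]$ and $(Pv)(x,a)=\mathbb E_{x'\sim P(\cdot\mid x,a)}[v(x')]$.

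A *reward* is a nonnegative function $r(x,a)$ on layers $0,\dots,H-1$ whose sum along any trajectory or partial trajectory is at most 1. Its expected return is $J_r(\pi)$, and its optimal action-value function is $Q_r^\star$.

### 2.1 Local Simulator Access and Policy Covers

The learner may draw $x'\sim P(\cdot\mid x,a)$ for any action $a$ and any state $x$ it has already observed, including $x_0$. Each draw counts as one sample.

**Definition 2.1 (Policy cover).** Policies $\pi^1,\dots,\pi^K$ form an *$\alpha$-cover* of layer $h$ if every policy $\pi$ satisfies
$$\sum_{x\in\mathcal X_h}\Big(d_h^\pi(x)-\max_{c\in[K]}d_h^{\pi^c}(x)\Big)_+\le\alpha .$$

Let $\mu_h=\frac1K\sum_c d_h^{\pi^c}$. For an $\alpha$-cover, every set $B\subseteq\mathcal X_h$ and every policy $\pi$ satisfy
$$d_h^\pi(B)\le K\mu_h(B)+\alpha. \tag{1}$$

### 2.2 Coverability and Additional Notation

Define the *envelope* $d_h^\star(x)=\sup_\pi d_h^\pi(x)$ and its mass $C_h=\sum_x d_h^\star(x)$. This mass is the state version of the coverability coefficient of Xie et al. (2023). The learner knows a bound $C\ge\max_h C_h$.

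Throughout, $\varepsilon,\delta\in(0,1)$. The notation $\widetilde O$ hides factors polylogarithmic in the displayed parameters and in $1/\delta$.

## 3 Reward-Free Exploration via Local Simulators

This section presents SkillGolf (Section 3.1), its guarantee (Section 3.2), and the consequences for ExBMDPs (Section 3.3). Fix a target layer $\ell\in[H]$. Different target layers are handled by separate runs, and layer 0 is trivially covered.

**Skills and empowerment.** A *$K$-skill system* consists of a decoder $\psi:\mathcal X_\ell\to[K]$ and policies $\pi^1,\dots,\pi^K$. Its *empowerment* is
$$\operatorname{Emp}=\sum_{c=1}^K\mathbb P^{\pi^c}[\psi(x_\ell)=c]=\sum_{x\in\mathcal X_\ell}u_\ell(x),\qquad u_\ell(x):=d_\ell^{\pi^{\psi(x)}}(x).$$
Let $E_K$ be the supremum over all $K$-skill systems. Since $u_\ell\le d_\ell^\star$ pointwise, $E_K\le C_\ell$. This is a guessing-probability version of the empowerment of Klyubin et al. (2005).

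**Function approximation setup.** For a decoder $\psi$ and $h<\ell$, let
$$Q_h^{\psi,c}(x,a)=\max_\pi\mathbb P^\pi[\psi(x_\ell)=c\mid x_h=x,\ a_h=a].$$
A *hypothesis* $f$ consists of a decoder $\psi$ and functions $q_h^c:\mathcal X_h\times\mathcal A\to[0,1]$ for $h<\ell$ and $c\in[K]$. Put
$$v_h^c(x)=\max_a q_h^c(x,a)\quad(h<\ell),\qquad v_\ell^c(x)=\mathbb 1\{\psi(x)=c\}.$$
Skill $c$ of $f$ is greedy for $q^c$, with ties broken by a fixed rule. The hypothesis *claims* empowerment $\widehat E(f)=\sum_c v_0^c(x_0)$, and its actual empowerment is $\operatorname{Emp}(f)$. The learner has a finite class $\mathcal F$ of hypotheses.

**Assumption 3.1 (Skill realizability with tolerance $\tau$).** Some $f^\star=(\psi^\star,q)\in\mathcal F$ satisfies
$$\sum_c\max_a Q_0^{\psi^\star,c}(x_0,a)=E_K,\qquad \|q_h^c-Q_h^{\psi^\star,c}\|_\infty\le\tau/4\quad\text{for all }h,c.$$

This is the counterpart of $Q^\star$-realizability. It places no condition on the value functions of any other decoder.

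### 3.1 Algorithm

> **Algorithm 1: SkillGolf**
>
> Set $\tau=\frac{\varepsilon}{32KH}$, $\beta=2\log\frac{4H|\mathcal F|}{\delta}$, $N=\lceil AC\beta/\tau^2\rceil$, $M=\lceil2\tau^{-2}\log\frac{8NHK}{\delta}\rceil$, and $\mathcal F^{(1)}=\mathcal F$.
>
> For $t=1,\dots,N$:
> 1. Choose $f^{(t)}\in\arg\max_{f\in\mathcal F^{(t)}}\widehat E(f)$. If $\mathcal F^{(t)}$ is empty, choose any hypothesis.
> 2. Run a uniformly random skill of $f^{(t)}$, obtaining $(x_h,a_h)_{h<\ell}$.
> 3. For each $h<\ell$, reset and draw $y_{h,1},\dots,y_{h,M}\sim P(\cdot\mid x_h,a_h)$.
> 4. Let $\mathcal F^{(t+1)}$ contain those $f\in\mathcal F^{(t)}$ such that, for all $h<\ell$ and $c\in[K]$,
> $$\Big|q_h^c(x_h,a_h)-\frac1M\sum_{j=1}^M v_{h+1}^c(y_{h,j})\Big|\le\tau.$$
>
> Draw $L=\lceil\log_2(4/\delta)\rceil$ iterates independently and uniformly. Estimate the empowerment of each by rollouts, to accuracy $\varepsilon/4$ with failure probability $\delta/(4L)$. Return the skill system with the largest estimate.

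Steps 3 and 4 are a thresholded form of the SimGolf test. The difference is that each hypothesis brings its own terminal reward and is tested against that reward. Hence $f^\star$ passes on any data, even data gathered by policies that depend on noise.

### 3.2 Main Result

**Theorem 3.1 (Main guarantee for SkillGolf).** Suppose Assumption 3.1 holds with $\tau=\varepsilon/(32KH)$. SkillGolf uses
$$\widetilde O\big(K^4H^5AC\log(|\mathcal F|/\delta)/\varepsilon^4\big)$$
samples. With probability at least $1-\delta$, its output has the following properties.

1. Its empowerment is at least $E_K-\varepsilon$.
2. Its skills form an $\big(\varepsilon+\frac{C}{K+1}\big)$-cover of layer $\ell$.
3. If $E_K=C_\ell$, then $\|u_\ell-d_\ell^\star\|_1\le\varepsilon$, and its skills form an $\varepsilon$-cover.

Thus $K=\lceil C/\varepsilon\rceil$ skills give a $2\varepsilon$-cover in any MDP satisfying the assumption. No completeness condition, density-ratio class or model class is needed.

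**Proof sketch.** Optimism ensures that each iterate claims about $E_K$ or more. A false claim produces a large residual on the iterate's own trajectories, and coverability limits how often this can happen. Finally, a policy that escaped a near-optimal system could be added as an extra skill. That would raise the empowerment by more than one extra skill can.

**Planning after exploration.** Given covers of size $K$ for layers $0,\dots,H-1$, an *$(n,M)$-dataset* consists of $n$ independent states from each $\mu_h$, together with $M$ independent next states for each of these states and each action. It costs at most $nH(H+AM)$ samples.

**Theorem 3.2 (Planning without further samples).** Let $\mathcal Q$ be a finite class of $[0,1]$-valued action-value functions, and let $\kappa=\varepsilon/(24H)$. From $\kappa$-covers, collect a dataset with
$$n=O\big(K\kappa^{-1}\log(H|\mathcal Q|/\delta)\big),\qquad M=O\big(\kappa^{-2}\log(nHA|\mathcal Q|/\delta)\big).$$
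With probability at least $1-\delta$, the following holds simultaneously for all rewards $r$ such that $Q_r^\star$ is within $\kappa$ of $\mathcal Q$ in sup norm. An $\varepsilon$-optimal policy for $r$ can be computed from the dataset and the values of $r$ on it.

### 3.3 Implications for Exogenous Block MDPs

An ExBMDP has an endogenous state $s_h\in[S_h]$ and an exogenous state $\xi_h$ in a countable set. The sizes $S_h$ are unknown and bounded by a known $S$. We have $S_0=1$, and $\xi_0$ is fixed. Given the past, the two components move independently:
$$s_{h+1}\sim T_h(\cdot\mid s_h,a_h),\qquad \xi_{h+1}\sim T_h^{\mathrm{exo}}(\cdot\mid\xi_h).$$
The learner observes $x_h=g_h(s_h,\xi_h)$ for an unknown injective map $g_h$. It has a finite class $\Phi$ of maps from observations to $[S]$, which contains the true decoder $\phi^\star(g_h(s,\xi))=s$.

Injectivity is a convenience. If only $s$ is decodable and a reset restores the pair $(s,\xi)$, our proofs apply with that pair as the state.

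A policy or reward is *endogenous* if it depends on $x$ only through its layer and $\phi^\star(x)$. Let $p_h(s)$ be the largest probability of reaching $s$ at layer $h$ in the latent MDP $T$.

**Lemma 3.1 (Noise does not increase empowerment).** In an ExBMDP,
$$d_h^\star(g_h(s,\xi))=p_h(s)\,\mathbb P[\xi_h=\xi]. \tag{2}$$
For every $K$, the value $E_K$ equals its counterpart in the latent MDP. For $K=S$, it equals $C_\ell\le S$ and is attained with the decoder $\phi^\star$.

**Corollary 3.1 (Reward-free learning in ExBMDPs).** In every ExBMDP, each of the following is achievable with probability at least $1-\delta$.

1. For any layer $\ell$, an $S$-skill system with $\|u_\ell-d_\ell^\star\|_1\le\varepsilon$, and hence an $\varepsilon$-cover, can be learned from
$$\widetilde O\big(S^5H^5A\,(HS^2A+\log|\Phi|)/\varepsilon^4\big)$$
samples.
2. After $\operatorname{poly}(S,A,H,\log(|\Phi|/\delta),1/\varepsilon)$ reward-free samples, an $\varepsilon$-optimal policy can be computed for every endogenous reward, with no further interaction.
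3. Suppose the latent MDP lies in a known finite class $\mathcal M$ and has coverability at most $C$. Then a $2\varepsilon$-cover of any layer, of size $\lceil C/\varepsilon\rceil$, can be learned from $\widetilde O(C^5H^5A\log(|\Phi||\mathcal M|/\delta)/\varepsilon^8)$ samples, however large $S$ is.

The corollary needs no reachability, separation or mixing assumption. Its covers hold in observation space, so they also cover policies that react to the noise.

The skills in part 1 allow approximate sampling from the envelope itself. This lets us handle rewards that depend on the noise, which the ExBMDP guarantee of Mhammedi et al. (2024) excludes.

**Proposition 3.1 (Arbitrary rewards).** Suppose we have $S$-skill systems with $\|u_h-d_h^\star\|_1\le\varepsilon/(2H)$ for all $h<H$. Let $r$ be any reward. Using $\operatorname{poly}(S,A,H,\log(|\Phi|/\delta),1/\varepsilon)$ further episodes and no resets, one can find $\widehat\pi$ such that, with probability at least $1-\delta$,
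$$J_r(\widehat\pi)\ge\max_{\pi\text{ endogenous}}J_r(\pi)-\varepsilon.$$

## 4 State Discovery with Local Simulators

The decoder found by SkillGolf need not be $\phi^\star$. For example, it can merge two states that are best reached by the same policy. We now recover $\phi^\star$ itself.

### 4.1 Statistical Assumptions

Some assumption is necessary. Let $x_1=(y_1,z_1)$ be uniform on $\{0,1\}^2$, and let each later binary action be added to both coordinates modulo 2. Either coordinate can serve as the endogenous state, with $y\oplus z$ as the noise. No experiment distinguishes these two descriptions.

We use the conditions that Du et al. (2019) introduced for ordinary Block MDPs. For a stochastic matrix $U$, draw a row $i$ uniformly and then a column $j\sim U(\cdot\mid i)$. Let $m_U(j)$ be the probability of $j$, and let $b_U(j)$ be the conditional law of $i$ given $j$. The rows of $T_h$ are the pairs $(s,a)$.

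**Assumption 4.1 (Reachability and separation).** There are known $p_{\min}\in(0,1]$ and $\gamma\in(0,2]$ such that $p_h(s)\ge p_{\min}$ for all $h,s$, and
$$\|b_{T_h}(s')-b_{T_h}(s'')\|_1\ge\gamma\qquad\text{for all }h<H\text{ and }s'\ne s''.$$

Deterministic latent dynamics satisfy this with $p_{\min}=1$ and $\gamma=2$, once unreachable states are removed. The assumption does not restrict the noise.

Set $m_0=p_{\min}/(SA)$ and $\gamma_0=\gamma/\sqrt{SA}$. Call $U$ *regular* if $m_U(j)\ge m_0$ for all $j$ and $\|b_U(j)-b_U(j')\|_2\ge\gamma_0$ for all $j\ne j'$. Each $T_h$ is regular, because it has at most $SA$ rows and $p_{h+1}(s')\le\max_{s,a}T_h(s'\mid s,a)$.

### 4.2 Algorithm

A *candidate* $(\phi,U)$ consists of a decoder $\phi\in\Phi$, sizes $\widehat S_0=1$ and $\widehat S_1,\dots,\widehat S_H\le S$, and regular matrices $U_h$ from $[\widehat S_h]\times\mathcal A$ to $[\widehat S_{h+1}]$. We view each row as a distribution on $[S]$. The quantity
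$$\operatorname{Info}(U_h)=\sum_j m_{U_h}(j)\,\|b_{U_h}(j)\|_2^2$$
measures how much the next state reveals about the current state and action.

> **Algorithm 2: MaxInfo**
>
> Set $\kappa=\varepsilon\gamma_0^2m_0/(128H)$.
> 1. By Corollary 3.1, learn $S$-skill systems with $\|u_h-d_h^\star\|_1\le\kappa$ for all $h<H$, with total failure probability $\delta/3$.
> 2. Collect an $(n,M)$-dataset with $n=\widetilde O(S\kappa^{-1}(S^2A+\log|\Phi|))$ and $M=\widetilde O(\kappa^{-2}(S+\log|\Phi|))$.
> 3. Let $\mathcal V_0$ contain the candidates that pass the following test at each of the $n$ stored states $x$ of each layer $h<H$. We require $\phi(x)\in[\widehat S_h]$. For every action $a$, we require the empirical law of $\phi$ on the $M$ next states to be within $\kappa$ of $U_h(\cdot\mid\phi(x),a)$ in $\ell_1$.
> 4. For $h=0,\dots,H-1$, set
> $$\mathcal V_{h+1}=\Big\{(\phi,U)\in\mathcal V_h:\ \operatorname{Info}(U_h)\ge\sup_{(\phi',U')\in\mathcal V_h}\operatorname{Info}(U'_h)-4\kappa\Big\}.$$
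> 5. Return any member of $\mathcal V_H$.

Step 4 scores a candidate's matrix. It does not average over decoded trajectories, so earlier decoding errors do not bias the score.

### 4.3 Main Result

**Theorem 4.1 (Main guarantee for MaxInfo).** Consider an ExBMDP satisfying Assumption 4.1. MaxInfo uses
$$\operatorname{poly}\big(S,A,H,1/p_{\min},1/\gamma,1/\varepsilon,\log(|\Phi|/\delta)\big)$$
samples. With probability at least $1-\delta$, it returns $(\phi,U)$ for which there are bijections $\sigma_h:[S_h]\to[\widehat S_h]$ with the following properties.

1. Under every policy, $\mathbb P[\phi(x_h)=\sigma_h(s_h)\text{ for all }h]\ge1-\varepsilon$.
2. For all $h<H$ and all $s,a$,
$$\sum_{s'}\big|U_h(\sigma_{h+1}(s')\mid\sigma_h(s),a)-T_h(s'\mid s,a)\big|\le\varepsilon.$$

In particular, the number of endogenous states in each layer is recovered exactly.

**Proof sketch.** Resets let us test a candidate at individual observations, and hence at individual values of the noise. Take a value $\xi$ at which the candidate decodes all states of layer $h$ correctly and predicts their successors accurately. Then $U_h\approx T_hG_\xi$, where the stochastic matrix $G_\xi$ describes how the candidate labels the next layer. Multiplying by $G_\xi$ cannot increase $\operatorname{Info}$, so the truth survives Step 4. For any other survivor almost no information is lost, which makes $G_\xi$ nearly a permutation. Separation makes this permutation the same for all such $\xi$.

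## 5 Conclusion and Open Problems

With resets, neither stochastic latent dynamics nor time-correlated noise prevents sample-efficient learning without rewards. Several questions remain.

- Does state discovery under Assumption 4.1 have polynomial sample complexity without resets? Our proof conditions on a single value of the noise, which trajectories alone do not directly allow.
- Can the global search in SkillGolf be replaced by calls to a regression oracle?
- What are the optimal exponents? We have not tried to optimize them.

## A Additional Related Work

**Reward-free RL with general function approximation.** The reward-free guarantees of Chen et al. (2022) and Xie et al. (2023) use completeness conditions. Amortila et al. (2024) learn covers under coverability from a realizable model class. Their model-free method uses pushforward coverability and weight functions. These methods need no resets, but a decoder class for a general ExBMDP does not supply their assumptions.

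**Local simulators.** SimGolf builds on optimistic elimination (Jiang et al., 2017; Jin et al., 2021). Krishnamurthy et al. (2025) show that coverability and a policy class do not suffice for efficient learning, even with a simulator. Their positive result assumes an exploratory reset distribution. Theorem 3.1 constructs an exploratory distribution from a value-based assumption.

**Empowerment.** Skill-discovery methods train a decoder together with a skill-conditioned policy, usually to maximize Shannon information (Gregor et al., 2016; Eysenbach et al., 2019). Eysenbach et al. (2022) study the optima of that objective, and Bharadhwaj et al. (2022) use empowerment to suppress distractors. The link between guessing probability and the mass of an envelope is known from maximal leakage (Issa et al., 2020). We use that link to certify a cover, and show that the objective can be optimized from samples under realizability alone.

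**Other tools.** Lemma B.1 is a version of the coverability potential argument of Xie et al. (2023). Lemma E.1 is a quantitative form of Blackwell's (1953) principle that garbling loses information. Proposition 3.1 combines policy search by dynamic programming (Bagnell et al., 2003) with the patching method of Globus-Harris et al. (2022) and Tosh and Hsu (2022).

## B Helper Lemmas

**Lemma B.1 (Potential lemma).** Let $d^{(1)},\dots,d^{(N)}$ be distributions bounded pointwise by a function $D$ with $\sum_zD(z)\le W$. Let the sets $B_t$ satisfy $\sum_{i<t}d^{(i)}(B_t)\le\beta$. Then
$$\sum_{t=1}^N d^{(t)}(B_t)\le W+2\sqrt{W\beta N}.$$

*Proof.* Fix $\lambda>0$. Call $z$ light in round $t$ if $\sum_{i<t}d^{(i)}(z)<\lambda D(z)$. The rounds in which $z$ is light form an initial segment, and they put total mass at most $(\lambda+1)D(z)$ on $z$.

If $z$ is not light, then $d^{(t)}(z)\le D(z)\le\lambda^{-1}\sum_{i<t}d^{(i)}(z)$. So the remaining points of $B_t$ contribute at most $\beta/\lambda$ in round $t$. The whole sum is at most $(\lambda+1)W+N\beta/\lambda$. Take $\lambda=\sqrt{N\beta/W}$. ∎

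**Lemma B.2.** Fix a finite family $\mathcal B$ of sets, and draw $n$ independent points from $\mu$. With probability at least $1-\delta$, every $B\in\mathcal B$ containing none of the points has $\mu(B)\le\log(|\mathcal B|/\delta)/n$.

*Proof.* A set $B$ is missed with probability at most $e^{-n\mu(B)}$. Take a union bound. ∎

# Part I: Proofs for SkillGolf (Section 3)

## C Proofs of Theorems 3.1 and 3.2

### C.1 Preliminary Lemmas

**Lemma C.1 (Empowerment implies coverage).** If a $K$-skill system has $\operatorname{Emp}\ge E_K-\varepsilon$, then it satisfies parts 2 and 3 of Theorem 3.1.

*Proof.* Fix a policy $\pi$. Add it as skill $K+1$, and assign to this skill every $x$ with $d_\ell^\pi(x)>u_\ell(x)$. The new system has empowerment $\sum_x\max\{u_\ell(x),d_\ell^\pi(x)\}\le E_{K+1}$. Hence
$$\sum_x\big(d_\ell^\pi(x)-u_\ell(x)\big)_+\le E_{K+1}-E_K+\varepsilon.$$

In any $(K+1)$-skill system, delete the skill contributing least and give its decoder cell to another skill. This loses at most a $1/(K+1)$ fraction of the empowerment. Therefore $E_{K+1}-E_K\le E_{K+1}/(K+1)\le C/(K+1)$. Since $u_\ell\le\max_c d_\ell^{\pi^c}$, part 2 follows.

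If $E_K=C_\ell$, then $u_\ell\le d_\ell^\star$ gives $\|u_\ell-d_\ell^\star\|_1=C_\ell-\operatorname{Emp}\le\varepsilon$. Part 3 follows because $d_\ell^\pi\le d_\ell^\star$. ∎

For a hypothesis $f$ and $h<\ell$, define
$$e_h^c=q_h^c-Pv_{h+1}^c,\qquad B_h(f)=\{(x,a):|e_h^c(x,a)|>2\tau\text{ for some }c\}.$$
Let $d_h^{(t)}$ be the law of $(x_h,a_h)$ in round $t$, conditional on the earlier rounds.

**Lemma C.2 (Confidence sets).** With probability at least $1-\delta/2$, the following hold for all $t$.

1. $f^\star\in\mathcal F^{(t)}$.
2. Every $f\in\mathcal F^{(t)}$ satisfies $\sum_{i<t}d_h^{(i)}(B_h(f))\le\beta$ for all $h<\ell$.

*Proof.* Fix $f,t,h,c$ and condition on the visited pair. By Hoeffding's inequality, the empirical mean in Step 4 differs from its expectation by more than $\tau/2$ with probability at most
$$2e^{-M\tau^2/2}\le\frac{\delta}{4NHK}.$$
The functions $Q^{\psi^\star,c}$ satisfy the Bellman optimality equations, so all residuals of $f^\star$ are at most $\tau/2$ in absolute value. A union bound proves part 1 with failure probability $\delta/4$.

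Now fix $f$ and $h$. If the visited pair lies in $B_h(f)$, the same inequality shows that $f$ fails the test with probability at least $1/2$. Thus
$$Z_t=\mathbb 1\{f\in\mathcal F^{(t+1)}\}\exp\Big(\frac12\sum_{i\le t}d_h^{(i)}(B_h(f))\Big)$$
is a nonnegative supermartingale with $Z_0=1$. By Ville's inequality, it ever reaches $e^{\beta/2}$ with probability at most $\delta/(4H|\mathcal F|)$. A union bound over $f$ and $h$ proves part 2. ∎

### C.2 Proof of Theorem 3.1

Work on the event of Lemma C.2. Optimism gives
$$\widehat E(f^{(t)})\ge\widehat E(f^\star)\ge E_K-K\tau/4.$$
Each skill is greedy for its own $q^c$, so telescoping gives
$$v_0^c(x_0)-\mathbb P^{\pi^c}[\psi(x_\ell)=c]=\sum_{h<\ell}\mathbb E^{\pi^c}[e_h^c(x_h,a_h)].$$
Residuals are at most 1 everywhere and at most $2\tau$ outside $B_h(f^{(t)})$. Also, $d_h^{(t)}$ is the average occupancy of the $K$ skills. Summing over $c$, we obtain
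$$E_K-\operatorname{Emp}(f^{(t)})\le\frac{K\tau}4+2KH\tau+K\sum_{h<\ell}d_h^{(t)}\big(B_h(f^{(t)})\big).$$

Apply Lemma B.1 with $D(x,a)=d_h^\star(x)$ and $W=AC$. By the choice of $N$,
$$\frac1N\sum_t d_h^{(t)}\big(B_h(f^{(t)})\big)\le\frac{AC}N+2\sqrt{\frac{AC\beta}N}\le3\tau.$$
The nonnegative numbers $E_K-\operatorname{Emp}(f^{(t)})$ therefore have average at most $6KH\tau\le\varepsilon/4$. At least half of them are at most $\varepsilon/2$.

Except with probability $\delta/4$, one such iterate is among the $L$ drawn at the end. Except with probability $\delta/4$, all $L$ estimates are accurate. In that case the output has empowerment at least $E_K-\varepsilon$. Lemma C.1 gives parts 2 and 3.

The main loop uses at most $NH(M+1)$ samples. Each final estimate needs $O(K^2\varepsilon^{-2}\log(L/\delta))$ episodes, by Hoeffding's inequality. Substituting the parameters gives the stated bound. ∎

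### C.3 Proof of Theorem 3.2

For $Q\in\mathcal Q$, put $V_h^Q=\max_aQ_h(\cdot,a)$ and $V_H^Q=0$. Define $r_h^Q=Q_h-PV_{h+1}^Q$. By construction, the greedy policy of $Q$ is optimal for the possibly negative reward $r^Q$. Let $\widehat r^Q$ be the empirical version of $r^Q$ on the dataset.

By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $|\widehat r^Q-r^Q|\le\kappa$ at all stored pairs, for all $Q$. For $Q,Q'\in\mathcal Q$, define
$$B_h(Q,Q')=\{x\in\mathcal X_h:|r^Q(x,a)-r^{Q'}(x,a)|>6\kappa\text{ for some }a\}.$$
By Lemma B.2, with probability at least $1-\delta/2$ every such set containing no stored state has $\mu_h$-mass at most $\kappa/K$. Neither event refers to a reward.

Given $r$, the planner selects any $Q$ with $|\widehat r^Q-r|\le3\kappa$ at all stored pairs, and returns its greedy policy. Let $Q^\circ\in\mathcal Q$ be within $\kappa$ of $Q_r^\star$. Then $|r^{Q^\circ}-r|\le2\kappa$ everywhere, so $Q^\circ$ is a feasible choice.

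The selected $Q$ has $|r^Q-r^{Q^\circ}|\le6\kappa$ at all stored pairs. By (1), every policy visits $B_h(Q,Q^\circ)$ with probability at most $2\kappa$. We have $|r^Q-r|\le8\kappa$ outside this set and $|r^Q-r|\le2$ inside it. Hence
$$|J_{r^Q}(\pi)-J_r(\pi)|\le12H\kappa=\varepsilon/2\quad\text{for every }\pi.$$
An optimal policy for $r^Q$ is therefore $\varepsilon$-optimal for $r$. ∎

## D Proofs for Exogenous Block MDPs

### D.1 Proof of Lemma 3.1

The exogenous chain is independent of the randomness that drives the actions and the endogenous transitions. Condition on its whole path $\xi_{0:H}$. A policy $\pi$ then acts as the latent policy $s\mapsto\pi(g_h(s,\xi_h))$ in the MDP $T$. It therefore reaches $s$ at layer $h$ with conditional probability at most $p_h(s)$. An optimal latent policy composed with $\phi^\star$ attains this bound on every path. This proves (2).

The same conditioning turns any skill system into a latent skill system, so $E_K$ is at most its latent counterpart. Composing a latent system with $\phi^\star$ gives the reverse inequality.

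Finally, the decoder $\phi^\star$ with one optimal policy for each latent state has empowerment $\sum_sp_\ell(s)$. By (2), this sum equals $C_\ell$, and it is at most $S$. ∎

### D.2 Proof of Corollary 3.1

By backward induction, the optimal action-value function for an endogenous reward or an endogenous terminal target depends on $x$ only through its layer and $\phi^\star(x)$.

*Part 1.* Take $K=C=S$. Let $\mathcal F$ contain the hypotheses with $\psi=\phi$ and $q_h^c(x,a)=\theta_h^c(\phi(x),a)$, where $\phi\in\Phi$ and the entries of $\theta$ lie on a grid of mesh $\tau/4$ in $[0,1]$. Then
$$\log|\mathcal F|\le\log|\Phi|+O\big(HS^2A\log(1/\tau)\big).$$
Lemma 3.1 gives Assumption 3.1 and $E_S=C_\ell$. Apply part 3 of Theorem 3.1.

*Part 2.* Use part 1 at each layer with accuracy $\kappa=\varepsilon/(24H)$ and failure probability $\delta/(2H)$. Let $\mathcal Q$ contain the functions $\theta_h(\phi(x),a)$, with $\phi\in\Phi$ and entries on a grid of mesh $\kappa$. This class approximates $Q_r^\star$ to within $\kappa$ for every endogenous $r$. Apply Theorem 3.2 with failure probability $\delta/2$.

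*Part 3.* Let $K=\lceil C/\varepsilon\rceil$. For each latent model in $\mathcal M$, fix an optimal latent $K$-skill decoder and its optimal action-value functions. Composing these with each $\phi\in\Phi$ gives at most $|\Phi||\mathcal M|$ hypotheses. By Lemma 3.1, the true model and decoder satisfy Assumption 3.1, and the observed MDP has coverability at most $C$. Apply part 2 of Theorem 3.1. ∎

### D.3 Proof of Proposition 3.1

Let $\kappa=\varepsilon/(6SH)$. We construct deterministic rules $\widehat\pi_h$ for $h=H-1,\dots,0$. At layer $h$, let $Q_h\in[0,1]$ be the action-value function of the rules already fixed at later layers. Initialize $\widehat\pi_h$ arbitrarily, and define
$$\operatorname{gain}_h(\phi,s,a)=\sum_xu_h(x)\,\mathbb 1\{\phi(x)=s\}\big(Q_h(x,a)-Q_h(x,\widehat\pi_h(x))\big).$$

To estimate the gains, run a uniform skill $c$ of the layer-$h$ system, whose decoder we call $\psi_h$. Take a uniform action $a'$ at layer $h$, and then follow the later rules. Let $R\in[0,1]$ be the return from layer $h$. The variable
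$$SA\cdot\mathbb 1\{\psi_h(x_h)=c,\ \phi(x_h)=s\}\big(\mathbb 1\{a'=a\}-\mathbb 1\{a'=\widehat\pi_h(x_h)\}\big)R$$
is unbiased for the gain and is bounded by $SA$ in absolute value. So $\widetilde O(S^2A^2\kappa^{-2}\log(|\Phi|/\delta))$ fresh episodes estimate all gains to within $\kappa$.

If some estimate exceeds $2\kappa$, change $\widehat\pi_h$ to play $a$ on $\{\phi=s\}$, and estimate again. When the estimates are accurate, each change raises $\sum_xu_h(x)Q_h(x,\widehat\pi_h(x))\in[0,S]$ by more than $\kappa$. We may therefore cap the number of changes per layer at $S/\kappa$ and take a union bound over all estimation rounds. With probability at least $1-\delta$, every layer ends with all gains at most $3\kappa$.

Let $\pi$ be endogenous. By (2), its state-action occupancy has the form $w_h(\phi^\star(x),a)\,d_h^\star(x)$, where $w_h\ge0$ and $\sum_aw_h(s,a)\le1$. The performance difference identity (Kakade and Langford, 2002) gives
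$$\begin{aligned}
J_r(\pi)-J_r(\widehat\pi)&=\sum_{h<H}\mathbb E^\pi\big[Q_h(x_h,a_h)-Q_h(x_h,\widehat\pi_h(x_h))\big]\\
&\le\sum_{h<H}\Big(\sum_{s,a}w_h(s,a)\operatorname{gain}_h(\phi^\star,s,a)+\|u_h-d_h^\star\|_1\Big)\\
&\le H\Big(3S\kappa+\frac{\varepsilon}{2H}\Big)=\varepsilon.\qquad\blacksquare
\end{aligned}$$

# Part II: Proofs for MaxInfo (Section 4)

## E Proof of Theorem 4.1

### E.1 Preliminary Lemmas

**Lemma E.1 (Near-lossless garbling is a relabeling).** Let $T$ and $U$ be regular matrices with a common row set of size at most $SA$, and with column sets $J$ and $J'\subseteq[S]$. Let $G$ be a stochastic matrix from $J$ to $[S]$ such that
$$\|(TG)(\cdot\mid i)-U(\cdot\mid i)\|_1\le\Delta\quad\text{for every row }i.$$

1. We have $\operatorname{Info}(U)\le\operatorname{Info}(T)+\Delta$.
2. Suppose also that $\operatorname{Info}(U)\ge\operatorname{Info}(T)-\Delta$ and $\eta:=8\Delta/(\gamma_0^2m_0)<1/2$. Then there is a bijection $\sigma:J\to J'$, determined by $T$ and $U$ alone, such that
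$$\sum_{j\in J}\big(1-G(\sigma(j)\mid j)\big)\le\eta.$$

*Proof.* Set $b_U(k)=0$ for $k\notin J'$. Consider the quadratic score
$$F(i,k)=2\,b_U(k)_i-\|b_U(k)\|_2^2\in[-1,1].$$
If $i$ is uniform and $k\sim U(\cdot\mid i)$, then $\mathbb EF=\operatorname{Info}(U)$.

Now draw $i$ uniformly, $j\sim T(\cdot\mid i)$ and $k\sim G(\cdot\mid j)$. Given $(j,k)$, the law of $i$ is $b_T(j)$. Hence
$$\mathbb EF=\operatorname{Info}(T)-D,\qquad D:=\mathbb E\|b_T(j)-b_U(k)\|_2^2.$$
The two laws of $(i,k)$ are within $\Delta$ in $\ell_1$, so
$$0\le D\le\operatorname{Info}(T)-\operatorname{Info}(U)+\Delta.$$
This proves part 1. Under the hypothesis of part 2, it gives $D\le2\Delta$.

Say that $j$ and $k$ *match* if $\|b_T(j)-b_U(k)\|_2<\gamma_0/2$. This relation does not depend on $G$. No $k\notin J'$ has a match, since $\|b_T(j)\|_2\ge1/\sqrt{SA}\ge\gamma_0/2$. By regularity, each $j$ and each $k\in J'$ has at most one match.

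By Markov's inequality, the random pair $(j,k)$ fails to match with probability at most $8\Delta/\gamma_0^2=\eta m_0<m_0/2$. Every $j$ has probability at least $m_0$. Every $k\in J'$ has probability at least $m_0-\Delta>m_0/2$, because $\Delta\le\eta m_0$. So every $j$ and every $k\in J'$ has a match, and matching defines a bijection $\sigma$. Finally,
$$m_0\sum_j\big(1-G(\sigma(j)\mid j)\big)\le\mathbb P[k\ne\sigma(j)]\le\eta m_0.\qquad\blacksquare$$

Let $P_\phi(\cdot\mid x,a)$ be the law of $\phi(x')$ for $x'\sim P(\cdot\mid x,a)$. For a candidate $(\phi,U)$ and $h<H$, let $B_h$ contain the states $x\in\mathcal X_h$ for which either $\phi(x)\notin[\widehat S_h]$ or
$$\|P_\phi(\cdot\mid x,a)-U_h(\cdot\mid\phi(x),a)\|_1>4\kappa\quad\text{for some }a.$$
Call a noise value $\xi$ *safe* at layer $h$ if $g_h(s,\xi)\notin B_h$ for every $s\in[S_h]$.

**Lemma E.2 (Consequence of passing the tests).** With probability at least $1-\delta$, the true candidate $(\phi^\star,T)$ lies in $\mathcal V_0$, and every candidate in $\mathcal V_0$ satisfies
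$$\mathbb P[\xi_h\text{ is not safe}]\le2\kappa/p_{\min}\quad\text{for all }h<H.$$

*Proof.* Condition on the success of Step 1. Apply Hoeffding's inequality with a union bound over subsets of $[S]$, decoders and stored pairs. With probability at least $1-\delta/3$, every empirical law in Step 3 is within $\kappa$ of $P_\phi(\cdot\mid x,a)$ in $\ell_1$. In particular, $(\phi^\star,T)\in\mathcal V_0$.

Fix a net $\mathcal N$ that approximates every possible $U_h$ to within $\kappa$ in each row, in $\ell_1$. It can be chosen with $\log|\mathcal N|=O(S^2A\log(S/\kappa))$. Given a candidate in $\mathcal V_0$, define $\widetilde B_h$ as we defined $B_h$, but with the net approximation of $U_h$ and with threshold $3\kappa$. By the triangle inequality, $B_h\subseteq\widetilde B_h$, and $\widetilde B_h$ contains no stored state of layer $h$.

There are at most $|\Phi||\mathcal N|$ possible sets $\widetilde B_h$ per layer. By Lemma B.2 and the choice of $n$, with probability at least $1-\delta/3$ we have $\mu_h(B_h)\le\kappa/S$ for all $h$ and all candidates in $\mathcal V_0$.

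Since $u_h\le S\mu_h$ and $\|u_h-d_h^\star\|_1\le\kappa$, it follows that $d_h^\star(B_h)\le2\kappa$. By (2),
$$p_{\min}\sum_s\mathbb P[g_h(s,\xi_h)\in B_h]\le d_h^\star(B_h)\le2\kappa.$$
A union bound over $s$ completes the proof. ∎

### E.2 Proof of the Theorem

Work on the event of Lemma E.2. Set
$$\Delta=4\kappa,\qquad\eta=\frac{8\Delta}{\gamma_0^2m_0}=\frac{\varepsilon}{4H}.$$
Then $\eta<1/2$. Since $\gamma_0\le2$ and $m_0\le p_{\min}\le1$, we also have $\Delta\le\eta$ and $2\kappa/p_{\min}\le\eta$.

Given a candidate and a bijection $\sigma_h$, call $\xi$ *correct* at layer $h$ if $\phi(g_h(s,\xi))=\sigma_h(s)$ for every $s\in[S_h]$. We prove the following by induction on $h$.

> The true candidate lies in $\mathcal V_h$. Every candidate in $\mathcal V_h$ has bijections $\sigma_0,\dots,\sigma_h$ for which $\xi_0,\dots,\xi_h$ are all correct with probability at least $1-2h\eta$.

**Base case.** The state $x_0$ is stored in the dataset, so every candidate in $\mathcal V_0$ has $\phi(x_0)=1$.

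**Inductive step.** Fix $h<H$ and $(\phi,U)\in\mathcal V_h$. The value $\xi_h$ is both correct and safe with probability at least $1-(2h+1)\eta>0$, so such values exist. For any such $\xi$, define
$$G_\xi(k\mid s')=\mathbb P\big[\phi(g_{h+1}(s',\xi_{h+1}))=k\ \big|\ \xi_h=\xi\big].$$
The endogenous and exogenous transitions are independent, so
$$P_\phi(\cdot\mid g_h(s,\xi),a)=(T_hG_\xi)(\cdot\mid s,a).$$
Correctness and safety now give
$$\big\|(T_hG_\xi)(\cdot\mid s,a)-U_h(\cdot\mid\sigma_h(s),a)\big\|_1\le\Delta\quad\text{for all }s,a. \tag{3}$$

Relabel the rows of $U_h$ by $\sigma_h$, which preserves regularity and $\operatorname{Info}$. Part 1 of Lemma E.1 gives $\operatorname{Info}(U_h)\le\operatorname{Info}(T_h)+\Delta$. This holds for every candidate in $\mathcal V_h$, so the true candidate lies in $\mathcal V_{h+1}$.

Now let $(\phi,U)\in\mathcal V_{h+1}$. Since the true candidate lies in $\mathcal V_h$, Step 4 ensures that $\operatorname{Info}(U_h)\ge\operatorname{Info}(T_h)-\Delta$. Part 2 of Lemma E.1 supplies a bijection $\sigma_{h+1}$ that does not depend on $\xi$. For every correct and safe $\xi$,
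$$\mathbb P[\xi_{h+1}\text{ is not correct}\mid\xi_h=\xi]\le\sum_{s'}\big(1-G_\xi(\sigma_{h+1}(s')\mid s')\big)\le\eta. \tag{4}$$
Passing from layer $h$ to layer $h+1$ therefore costs probability at most $\eta$ for an unsafe $\xi_h$, and at most $\eta$ for the event in (4). This completes the induction.

**Concluding.** The set $\mathcal V_H$ is nonempty. For the returned candidate, all of $\xi_0,\dots,\xi_H$ are correct with probability at least $1-2H\eta\ge1-\varepsilon$. This event depends only on the exogenous path, whose law is the same under every policy. On it, $\phi(x_h)=\sigma_h(s_h)$ for all $h$. This proves part 1.

For part 2, fix any correct and safe $\xi$ at layer $h$. By (4), each row $G_\xi(\cdot\mid s')$ is within $2\eta$ of the point mass at $\sigma_{h+1}(s')$ in $\ell_1$. Together with (3), this bounds the error in each row of $U_h$ by $\Delta+2\eta\le3\eta\le\varepsilon$.

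Finally, $1/\kappa=128HS^2A^2/(\varepsilon\gamma^2p_{\min})$. The cost of Step 1 is polynomial by Corollary 3.1, Step 2 costs at most $nH(H+AM)$ samples, and the remaining steps use none. ∎
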